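# Sharp Mean Selection from the Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher picks $n$ examples from a dataset, and a learner reports their average. Known sharp guarantees for this problem are stated in terms of the dimension, so they deteriorate when the data are perturbed slightly in many directions. What can the teacher guarantee from the covariance instead? We answer this exactly, for every budget, in terms of the effective rank $r=\operatorname{tr}\Sigma/\lambda_1$. The worst ratio of selected to optimal squared loss is

$$\Phi(r,n)=1+\frac1n-\frac{n-1}{n\,r\,(r+2n-2)}.$$

The proof determines the complete trade-off between the accuracy of an equal-weight sample on one known variable and its accuracy on all others. An optimal design trims the data, stratifies the remainder, and couples the two extreme strata.

For pairs we also prove a bound that uses every eigenvalue. Some midpoint lies within squared distance $\frac13e_1+\frac23e_4/e_3$ of the mean, where $e_j$ are the elementary symmetric polynomials of the spectrum. Equality is attained on an open set of spectra in every dimension. This inequality contains both branches of Dewasurendra's formula for pair selection.

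## 1 Introduction

In data selection the learning rule is fixed, and the training set is chosen by someone who sees the whole population (Hanneke et al., 2025a,b). The basic test case is the empirical mean.

For a nonconstant finite multiset $D$ in a Euclidean space, put

$$L_D(h)=\frac1{|D|}\sum_{x\in D}\|h-x\|^2,\qquad L_D^*=\min_hL_D(h),\qquad L_D^*(n)=\min_{x_1,\dots,x_n\in D}L_D\Big(\frac1n\sum_jx_j\Big).$$

The selected points need not be distinct. Let $F(d,n)$ be the supremum of $L_D^*(n)/L_D^*$ over $D\subset\mathbb R^d$. Hanneke et al. (2025a) showed that $F(1,n)=1+1/(2n-1)$ and that $F(d,n)\to1+1/n$ as $d\to\infty$. Dewasurendra (2026a) proved

$$F(d,2)=1+\max\Big\{\frac13,\frac{d-1}{2d}\Big\}.\tag{1}$$

Further values and asymptotics are reviewed in Section 7.

The two extremizers behind (1) have opposite spectra. A rare point puts all the variance in one direction, and a regular simplex spreads it evenly. This suggests asking how the covariance governs the cost of selection. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance $\Sigma$ of $D$, and define

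$$r(D)=\frac{\operatorname{tr}\Sigma}{\lambda_1},\qquad \Phi(r,n)=\sup_{r(D)\le r}\frac{L_D^*(n)}{L_D^*}.$$

The supremum runs over all dimensions. Its only constraint is that the first principal component carries at least a fraction $1/r$ of the variance.

We determine every entry of this table.

**Theorem 1 (Exact effective-rank factor).** *For every real $r\ge1$ and every integer $n\ge1$,*

$$\Phi(r,n)=1+\frac1n-\frac{n-1}{n\,r\,(r+2n-2)}.\tag{2}$$

Some values are

| $r$ | 1 | 2 | 3 | $r\to\infty$ |
|---|---|---|---|---|
| $\Phi(r,2)$ | 4/3 | 23/16 | 22/15 | 3/2 |
| $\Phi(r,3)$ | 6/5 | 23/18 | 82/63 | 4/3 |
| $\lim_n n(\Phi(r,n)-1)$ | 1/2 | 3/4 | 5/6 | 1 |

The first and last columns are the two results of Hanneke et al. Between them, effective rank cannot simply be substituted for dimension. For example, $\Phi(2,2)=23/16$, whereas $F(2,2)=4/3$.

Theorem 1 follows from a statement about sampling designs. Let $P$ be a distribution on a finite set. A *design* is a random $n$-tuple $(X_1,\dots,X_n)$ of support points. For a real function $z$, write

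$$\bar z=\frac1n\sum_jz(X_j),\qquad \operatorname{mse}(z)=\mathbb E(\bar z-\mathbb E_Pz)^2.$$

Call $(\alpha,\beta)$ *achievable* if, for every $P$ and every real function $y$, some design satisfies

$$n\operatorname{mse}(y)\le\alpha\operatorname{Var}_Py,\qquad n\operatorname{mse}(z)\le\beta\operatorname{Var}_Pz\quad\text{for all }z.$$

Independent sampling achieves $(1,1)$. Throughout the paper, $k=n-1$.

**Theorem 2 (Sharp sampling frontier).** *Let $n\ge2$. A pair $(\alpha,\beta)$ is achievable if and only if $\alpha\ge\alpha_t$ and $\beta\ge\beta_t$ for some $t\in[0,1/(2n-1)]$, where*

$$\alpha_t=(1-kt)^2+nkt^2,\qquad \beta_t=1+kt^2.\tag{3}$$

At budget two we can use the whole spectrum. Let $e_j$ be the $j$th elementary symmetric polynomial in the eigenvalues of $\Sigma$. We set $e_4/e_3=0$ when $e_3=0$.

**Theorem 3 (Spectral pair inequality).** *A finitely supported distribution with mean $\mu$ and covariance $\Sigma$ has support points $x,x'$, possibly equal, with*

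$$\Big\|\frac{x+x'}2-\mu\Big\|^2\le\Psi(\Sigma):=\frac{e_1}3+\frac{2e_4}{3e_3}.\tag{4}$$

*For each spectrum $\lambda_1\ge\dots\ge\lambda_d>0$ of one of the following kinds, there is a distribution whose best pair attains equality:*

1. *$d\le3$;*
2. *$\lambda_2=\dots=\lambda_d$;*
3. *$\lambda_{i+1}\le\lambda_i/10$ for all $i<d$.*

The second term in (4) vanishes exactly when the rank is at most three. This accounts for the change of branch in (1).

## 2 Risk and Trimming Reduction

For a finitely supported distribution with mean $\mu$, let $\mathcal E_n$ be the least squared distance from $\mu$ to an average of $n$ support points. Since $L_D(h)=\operatorname{tr}\Sigma+\|h-\mu\|^2$, we have

$$L_D^*(n)/L_D^*=1+\mathcal E_n/\operatorname{tr}\Sigma.$$

Suppose $(\alpha,\beta)$ is achievable. Let $y$ be the first principal coordinate, and let $z$ run over the other principal coordinates. Adding their mean squared errors gives

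$$n\mathcal E_n\le\lambda_1\big(\alpha+\beta\,(r(D)-1)\big).\tag{5}$$

For $t=1/(r+2k)$, which lies in $(0,1/(2n-1)]$ when $r\ge1$,

$$\alpha_t+\beta_t(r-1)=r-2kt+kt^2(r+2k)=r-\frac k{r+2k}.\tag{6}$$

The right side of (2) is nondecreasing in $r$. Hence achievability of the pairs (3) implies the upper bound in Theorem 1 for $n\ge2$. For $n=1$, one uniform draw suffices.

We reduce achievability to a statement about bounded variables. A design is *unbiased* for $P_0$ if $\mathbb E\bar z=\mathbb E_{P_0}z$ for every $z$.

**Proposition 4 (Bounded certificate).** *Let $n\ge2$. Suppose $\mathbb E_{P_0}y=0$ and $|y|\le R$ on the finite support of $P_0$. There is an unbiased design such that $n\operatorname{Var}\bar z\le\operatorname{Var}_{P_0}z$ for all $z$, and*

$$n\operatorname{Var}\bar y\le(1-2c)\operatorname{Var}_{P_0}y+\frac{c^2R^2}k\qquad\text{for all }0\le c\le\frac k{4k+1}.\tag{7}$$

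This is proved in Section 3.

**Lemma 5 (Trimming reduction).** *Proposition 4 implies that every pair in (3) is achievable.*

*Proof.* Independent sampling handles $t=0$. Fix $t>0$, write $\alpha=\alpha_t$ and $\beta=\beta_t$, and put

$$\varepsilon=\frac{kt^2}\beta,\qquad c=\frac{kt(1-kt)}\beta>0.$$

Expanding the definitions gives

$$1-\varepsilon=\frac1\beta,\qquad 1-2c=\frac\alpha\beta,\qquad \varepsilon\big(\alpha(1-\varepsilon)-n\varepsilon\big)=\frac{c^2}k.\tag{8}$$

Also $n\varepsilon\le nk/(2n-1)^2<1$, and

$$\frac k{4k+1}-c=\frac{k(1-2kt)\big(1-(2k+1)t\big)}{(4k+1)\beta}\ge0.$$

Let $p_i$ be the masses of $P$. Minimize $\sum_iw_i(y_i-\nu)^2$ over real $\nu$ and weights $0\le w_i\le p_i$ of total mass $1-\varepsilon$. At a minimizer, set

$$P_0=\frac w{1-\varepsilon},\qquad P_1=\frac{p-w}\varepsilon.$$

Then $\nu=\mathbb E_{P_0}y$, and we shift $y$ so that $\nu=0$. Let $R$ be the maximum of $|y|$ on the support of $P_0$. We have $|y|\ge R$ on the support of $P_1$, since otherwise an exchange of mass would lower the objective.

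Use the design of Proposition 4 for $P_0$. Given $z$, shift it so that $\mathbb E_{P_0}z=0$, and put

$$V=\mathbb E_{P_0}z^2,\qquad U=\mathbb E_{P_1}z^2,\qquad b=\mathbb E_Pz=\varepsilon\,\mathbb E_{P_1}z.$$

Then $b^2\le\varepsilon^2U$, and

$$\operatorname{Var}_Pz=V/\beta+\varepsilon U-b^2,\qquad \operatorname{mse}(z)=\operatorname{Var}\bar z+b^2.$$

It follows that

$$\beta\operatorname{Var}_Pz-n\operatorname{mse}(z)\ge\beta\varepsilon U-(\beta+n)\varepsilon^2U=\varepsilon(1-n\varepsilon)U\ge0.$$

For $z=y$ we have $U\ge R^2$, so (7) and (8) give

$$\alpha\operatorname{Var}_Py-n\operatorname{mse}(y)\ge\alpha\varepsilon U-(\alpha+n)\varepsilon^2U-\frac{c^2R^2}k=\frac{c^2}k(U-R^2)\ge0.\qquad\square$$

## 3 The Coupled Stratified Certificate

We prove Proposition 4. Lay out the atoms along $[0,k]$ in order of nonincreasing $y$, giving each an interval of length $k$ times its mass. Functions on the support become step functions, with $\mathbb E_{P_0}z=k^{-1}\int z$. Write $z_I$ for the average of $z$ on an interval $I$.

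### 3.1 The design

Divide $[0,k]$ into a top, a middle and a bottom,

$$T=[0,\tfrac12],\qquad M=[\tfrac12,k-\tfrac12],\qquad B=[k-\tfrac12,k].$$

Divide $M$ into the unit cells $I_j=[j-\frac12,j+\frac12]$ for $1\le j\le k-1$. Draw one uniform point from each cell. This accounts for $n-2$ points. The last two are chosen by a coin toss.

- With probability $(k+1)/(2k)$, draw one uniform point from $T$ and one from $B$.
- With probability $(k-1)/(2k)$, draw two uniform points from $M$.

All draws are independent given the coin. When $k=1$, there are no cells and the first alternative always occurs. The expected number of points per unit length is $n/k$ on each of $T$, $M$ and $B$, so the design is unbiased.

Define

$$A(z)=\frac{z_T-z_B}2,\qquad W(z)=\sum_{j=1}^{k-1}(z_{I_j}-z_M)^2.$$

**Lemma 6 (Exact variance).** *For every $z$,*

$$n\operatorname{Var}\bar z=\operatorname{Var}_{P_0}z-\frac{A(z)^2}k-\frac{W(z)}n.\tag{9}$$

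*Proof.* Assume $\int z=0$, so that $(z_T+z_B)/2=-(k-1)z_M$. Terms involving $M$ are absent when $k=1$. Put

$$S=\int_T(z-z_T)^2+\int_M(z-z_M)^2+\int_B(z-z_B)^2.$$

Then

$$\int z^2=S+(k-1)z_M^2+\frac{z_T^2+z_B^2}2=S+k(k-1)z_M^2+A(z)^2.$$

Condition the sum $n\bar z$ on the coin. The cell draws have total variance $\int_M(z-z_M)^2-W(z)$. The last two draws have expected conditional variance

$$\frac nk\int_T(z-z_T)^2+\frac nk\int_B(z-z_B)^2+\frac1k\int_M(z-z_M)^2.$$

Together these give $(n/k)S-W(z)$. The two conditional means of $n\bar z$ are $-(k-1)z_M$ and $(k+1)z_M$, and their variance is $n(k-1)z_M^2$. Therefore

$$n^2\operatorname{Var}\bar z=\frac nk\Big(\int z^2-A(z)^2\Big)-W(z).\qquad\square$$

In particular, no function has larger variance than under independent sampling.

### 3.2 The gain on a monotone variable

The case $R=0$ of (7) is trivial, so scale to $R=1$. By (9), the next lemma completes the proof of Proposition 4.

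**Lemma 7 (Monotone gain).** *Let $y:[0,k]\to[-1,1]$ be nonincreasing with $\int y=0$, and write $A=A(y)$ and $W=W(y)$. For $0\le c\le k/(4k+1)$,*

$$2c\int y^2\le A^2+\frac knW+c^2.\tag{10}$$

*Proof.* If $k=1$, then

$$\int y^2=\int y\,\big(y-y(\tfrac12)\big)\le\int\big|y-y(\tfrac12)\big|=A,$$

and (10) follows from $2cA\le A^2+c^2$. Now let $k\ge2$ and $c>0$. Put $\gamma=cn/(2k)$. The restriction on $c$ gives

$$1-4c\ge c/k,\qquad \gamma\le1/6.\tag{11}$$

Set $\nu=y_M$ and $u=y-\nu$. Define

$$a_+=u_T,\qquad a_-=-u_B,\qquad s_+=u(\tfrac12),\qquad s_-=-u(k-\tfrac12).$$

Monotonicity and centering give

$$0\le s_\pm\le a_\pm,\qquad A=\frac{a_++a_-}2,\qquad \nu=\frac{a_--a_+}{2k}.$$

Moreover $a_+\le1-\nu\le1+a_+/(2k)$, and similarly for $a_-$. Hence

$$a_\pm\le\frac{2k}{2k-1},\qquad |\nu|\le\frac1{2k-1}\le\frac13.\tag{12}$$

*The two ends.* On $T$ we have $(1-y)(u-s_+)\ge0$. On $B$ we have $(1+y)(-u-s_-)\ge0$. Integrate these inequalities, and use $\int y^2=\int yu$ and $\int_Myu=\int_Mu^2$. The result is

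$$\int y^2\le A-\frac{s_+}2(1-\nu-a_+)-\frac{s_-}2(1+\nu-a_-)+\int_Mu^2.\tag{13}$$

*The middle.* Let $g(v,w)=\gamma(v+w)^2-vw$. If $u$ has endpoint values $v\ge w$ on a cell $I$, then

$$\int_Iu^2\le(v+w)u_I-vw\le\frac{u_I^2}{4\gamma}+g(v,w).$$

For $v\ge w\ge w'$,

$$g(v,w')-g(v,w)-g(w,w')=(1-2\gamma)(v-w)(w-w')+(1-4\gamma)w^2\ge0.$$

The terms $g$ from consecutive cells therefore add up to at most $g(s_+,-s_-)$. Thus

$$\int_Mu^2\le\frac W{4\gamma}+\gamma(s_+-s_-)^2+s_+s_-.\tag{14}$$

*Four corners.* Since $2c/(4\gamma)=k/n$, Equations (13) and (14) show that the right side of (10) minus the left side is at least

$$\begin{aligned}H(s_+,s_-)={}&(A-c)^2+cs_+(1-\nu-a_+)+cs_-(1+\nu-a_-)\\&-2c\gamma(s_+-s_-)^2-2cs_+s_-.\end{aligned}$$

With $a_\pm$ fixed, $H$ is concave in each variable separately. It suffices to check $H\ge0$ at the corners of $[0,a_+]\times[0,a_-]$. The corner $(0,0)$ is immediate. For the others, put

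$$\phi(s)=c^2+s^2\Big(\frac{1-4c}4+\frac c{2k}-\frac{c^2n}k\Big).$$

By (11) and $c\ge4c^2$, the coefficient of $s^2$ is at least

$$\frac{3c}{4k}-\frac{c^2n}k\ge-c^2\Big(1-\frac2k\Big)\ge-c^2\Big(\frac{2k-1}{2k}\Big)^2.$$

So $\phi(s)\ge0$ for $|s|\le2k/(2k-1)$. By (12), this range includes $a_+$, $a_-$ and their difference. Substituting for $A$ and $\nu$ gives

$$H(a_+,a_-)=\phi(a_+-a_-)+(1-4c)a_+a_-\ge0.$$

The next corner has two expressions,

$$\begin{aligned}H(a_+,0)&=(A-c)^2+ca_+\big(1-\nu-(1+2\gamma)a_+\big)\\&=\phi(a_+)+\frac{a_-^2}4+a_-\Big(\frac{a_+}2\big(1-\tfrac ck\big)-c\Big).\end{aligned}$$

If $a_+\le1/2$, the first is nonnegative by (11) and (12). If $a_+\ge1/2$, the second is nonnegative by (11). The corner $(0,a_-)$ is symmetric. □

This establishes achievability in Theorem 2 and the upper bound in Theorem 1.

## 4 Sharpness and Extremizers

**Effective rank one.** Take the dataset of Hanneke et al. (2025a), with $2n-1$ zeros and a single one. Its variance is $(2n-1)/(4n^2)$, and $\mathcal E_n=1/(4n^2)$. This matches (2) at $r=1$.

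**A rare point above a simplex.** Let $r>1$ be rational, and put

$$p=\frac1{r+2n-1},\qquad \ell^2=\frac1{1-2np}=\frac1{(r-1)p}.$$

Let $v_1,\dots,v_m$ be the unit vertices of a centered regular simplex in $\mathbb R^{m-1}$, where $m\ge r$. Place mass $p$ at $((1-p)\ell,0)$ and mass $(1-p)/m$ at each point $(-p\ell,v_i)$. The masses are rational, so they define a dataset. Its mean is zero.

The first coordinate has variance $(1-p)/(r-1)$. The other $m-1$ eigenvalues equal $(1-p)/(m-1)$. Thus $\operatorname{tr}\Sigma=(1-p)r/(r-1)$, and the effective rank is exactly $r$.

Suppose a selection contains the rare point $j$ times. All inner products among the $v_i$ are at least $-1/(m-1)$. Hence the sum of the selected points has squared norm at least

$$\ell^2(j-np)^2+(n-j)-\frac{n^2}{m-1}=n+\ell^2\big(n^2p^2+j(j-1)\big)-\frac{n^2}{m-1}.$$

Since $j(j-1)\ge0$,

$$\mathcal E_n\ge\frac1n+\frac p{r-1}-\frac1{m-1}.$$

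Dividing by the trace and letting $m\to\infty$ gives

$$\Phi(r,n)-1\ge\frac{(r-1)/n+p}{r(1-p)}=\frac1n-\frac k{nr(r+2k)}.$$

Irrational $r$ follow by approximation from below. This proves Theorem 1.

**Necessity of the frontier.** Let $(\alpha,\beta)$ be achievable. Apply (5) to the datasets just constructed, let $m\to\infty$, and compare with (6). We obtain

$$\alpha+\beta(r-1)\ge\alpha_t+\beta_t(r-1),\qquad t=\frac1{r+2k}.$$

By continuity this holds for all real $r\ge1$. Consider the closed subsets $\{t:\alpha\ge\alpha_t\}$ and $\{t:\beta\ge\beta_t\}$ of $[0,1/(2n-1)]$. Every positive $t$ belongs to at least one. The first contains the right endpoint, by taking $r=1$. The second contains $0$, by letting $r\to\infty$. The interval is connected, so the two sets meet. This proves Theorem 2.

## 5 Pairs and the Full Spectrum

We now prove Theorem 3. The argument is independent of Sections 3 and 4.

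Let $x_1,\dots,x_m$ have positive masses $p_i$ and mean zero. Write $G$ for their Gram matrix and $D_p=\operatorname{diag}(p)$. The matrices $\Sigma$, $GD_p$ and $D_p^{1/2}GD_p^{1/2}$ have the same nonzero eigenvalues. Given a number $C$, put

$$q_{ij}=\Big\|\frac{x_i+x_j}2\Big\|^2,\qquad g_i=\|x_i\|^2-C,\qquad \kappa=3C-e_1.$$

Centering gives $4\sum_jp_jq_{ij}=\|x_i\|^2+e_1$. Equivalently,

$$(1-4p_i)g_i=\kappa+4\sum_{j\ne i}p_j(q_{ij}-C).\tag{15}$$

This is the identity underlying the star coupling of Dewasurendra (2026a).

### 5.1 A vanishing coefficient

**Lemma 8 (Equal midpoints).** *Suppose $q_{ij}=C$ for all $i\ne j$. Put $\tau_i=2p_ig_i$ and $f(\xi)=\prod_i(1+\tau_i\xi)$. Then*

$$\Big(1-\frac{\kappa\xi}2\Big)\det(I+\xi\Sigma)=f(\xi)-\frac\xi4f'(\xi).\tag{16}$$

*In particular $e_4=\kappa e_3/2$, and $\Psi(\Sigma)=C$ if $e_3>0$.*

*Proof.* The hypothesis says that $G_{ij}=2g_i\mathbf 1_{i=j}+C-(g_i+g_j)/2$. Let $u_i=g_i/2-C$, and let $J$ be the all-ones matrix. Then

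$$K:=GD_p+up^\top=(I-J/4)\operatorname{diag}(\tau),\qquad p^\top u=-\kappa/2.$$

Since $p^\top G=0$, we have $I+\xi K=(I+\xi up^\top)(I+\xi GD_p)$. Its determinant is therefore the left side of (16).

The principal minor of $K$ on a set $S$ is $(1-|S|/4)\prod_{i\in S}\tau_i$. Expanding the determinant in principal minors gives the right side of (16). The coefficient of $\xi^4$ there is zero, so $e_4=\kappa e_3/2$. If $e_3>0$, then $\Psi(\Sigma)=(e_1+\kappa)/3=C$. □

### 5.2 Reduction to equal midpoints

Marcus and Lopes (1957) proved that $e_j/e_{j-1}$ is concave on the positive orthant. Davis (1957) proved that a symmetric concave function of the eigenvalues is concave in the matrix. Also,

$$e_j\le e_{j-1}\sum_{i\ge j}\lambda_i,\tag{17}$$

as one sees by removing the largest index from each $j$-element set. This shows that $e_4/e_3$ is continuous where $e_3=0$. Consequently $\Psi$ is continuous and concave on the positive semidefinite cone. It is also homogeneous of degree one.

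*Proof of (4).* We use induction on $m$, the case $m=1$ being trivial.

Suppose first that the points are affinely dependent. Move $p$ in both directions along an affine dependence until a mass vanishes. This writes the distribution as a mixture of two centered distributions on fewer of the same points. Their covariances average to $\Sigma$. By concavity, one of them has $\Psi$-value at most $\Psi(\Sigma)$, and induction supplies the required pair.

Now suppose some configuration on $m$ atoms violates (4). Scale it so that $\mathcal E_2=1$, and fix its masses $p$. The space

$$\mathcal L=\{G=G^\top:Gp=0\}$$

has dimension $\binom m2$. Let $\mathcal G$ consist of the positive semidefinite $G\in\mathcal L$ that satisfy the linear constraints $q_{ij}\ge1$ for all $i\le j$. Each such $G$ is the Gram matrix of a centered configuration with masses $p$.

The function $G\mapsto\Psi(D_p^{1/2}GD_p^{1/2})$ has compact sublevel sets on $\mathcal G$, since $\Psi\ge e_1/3$. Its minimum is below one. Choose a minimizer $G$ of largest Frobenius norm. By concavity, $G$ is not the midpoint of two distinct points of $\mathcal G$.

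The configuration of $G$ violates (4), so it is affinely independent. Hence the kernel of $G$ is spanned by $p$, and all small perturbations within $\mathcal L$ remain positive semidefinite.

Take $C=1$. We have $\kappa>0$, since $e_1\le3\Psi<3$. As $g_i\ge0$, Equation (15) forces $g_i>0$ and $p_i<1/4$ for every $i$. Thus $m\ge5$, and every constraint $q_{ii}\ge1$ is slack.

If some constraint with $i<j$ were also slack, fewer than $\binom m2$ constraints would be tight. We could then move $G$ in two opposite directions inside $\mathcal G$, which is impossible. So $q_{ij}=1$ for all $i\ne j$. The rank is $m-1\ge4$, and Lemma 8 gives $\Psi=1$. This is a contradiction. □

### 5.3 Spectra attaining equality

**Rank at most three.** Take independent coordinates, the $i$th being a Bernoulli$(1/4)$ variable scaled to have variance $\lambda_i$. Every pair has squared error at least $\lambda_i/3$ in that coordinate. Hence $\mathcal E_2=e_1/3=\Psi(\Sigma)$.

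For $d\ge4$ we use the least favorable simplices of Dewasurendra (2026a, Theorem 6), in the following coordinates. Given $d+1$ positive masses $p_i<1/4$, put $w_i=1/(1-4p_i)$. Place mass $p_i$ at $\sqrt{w_i}$ times the $i$th standard basis vector, so that the mean has coordinates $\mu_i=p_i\sqrt{w_i}$.

Every distinct midpoint is at squared distance $C=\frac12+\|\mu\|^2$ from $\mu$. The $i$th vertex is at squared distance $C+w_i/2$. By (15) and Lemma 8,

$$\mathcal E_2=C=\Psi(\Sigma),\qquad \kappa=\frac12,\qquad \tau_i=\frac{p_i}{1-4p_i}.\tag{18}$$

It remains to realize the required spectra, up to scale.

**One spike.** Let $p_1=p\in[1/(d+1),1/4)$, and make the other masses equal. The covariance $\operatorname{diag}(\tau)-\mu\mu^\top$ has rank $d$. It acts as $\tau_2$ on the $(d-1)$-dimensional space of vectors with first coordinate zero and sum zero. Computing the trace shows that the remaining nonzero eigenvalue is $(1-p)\tau_1+p\tau_2$. Thus

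$$\frac{\lambda_1}{\lambda_2}=p+\frac{p\,(d-4+4p)}{1-4p}.\tag{19}$$

This ratio increases continuously from $1$ to $\infty$ on the given interval.

**Geometric decay.** Suppose $\lambda_{i+1}\le\lambda_i/10$ for all $i<d$. Put $\rho_j=e_j/e_{j-1}$, so that $\rho_{d+1}=0$. Adding the smallest missing index to each $(j-1)$-element set shows that $e_{j-1}\le e_j\sum_{i\le j}\lambda_i^{-1}$ for $j\le d$. Together with (17), this gives

$$\tfrac9{10}\lambda_j\le\rho_j\le\tfrac{10}9\lambda_j,\qquad\text{and hence}\qquad \rho_j\ge8\rho_{j+1}.$$

Scale so that $\rho_4=1/4$. Define $f_0=1$ and

$$f_j=\frac{e_j-\rho_4e_{j-1}}{1-j/4}\quad(1\le j\le d+1,\ j\ne4),\qquad f_4=2\sqrt{f_3f_5}.$$

Up to a factor in $[7/8,1]$, the number $f_j$ equals $4e_j/(4-j)$ for $j\le3$, and $4\rho_4e_{j-1}/(j-4)$ for $j\ge5$. In particular all $f_j$ are positive. Up to factors in $[7/8,8/7]$, the ratios $f_j/f_{j-1}$ for $j=1,\dots,5$ are

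$$\tfrac43\rho_1,\quad\tfrac32\rho_2,\quad2\rho_3,\quad2\rho_4,\quad\tfrac12\rho_4,$$

and for $j\ge6$ they are $\frac{j-5}{j-4}\rho_{j-1}$. For $1\le j\le d$ with $j\ne4$, it follows that

$$\frac{f_j^2}{f_{j-1}f_{j+1}}\ge\frac34\cdot8\cdot\Big(\frac78\Big)^2>4.$$

At $j=4$ the quotient is exactly $4$.

Hutchinson (1923) proved that a polynomial with positive coefficients satisfying $f_j^2\ge4f_{j-1}f_{j+1}$ has only real zeros. Therefore

$$f(\xi):=\sum_jf_j\xi^j=\prod_{i=1}^{d+1}(1+\tau_i\xi)$$

for some $\tau_i>0$. By construction,

$$f(\xi)-\frac\xi4f'(\xi)=\Big(1-\frac\xi4\Big)\prod_{i=1}^d(1+\lambda_i\xi).$$

Setting $\xi=4$ shows that the numbers $p_i=\tau_i/(1+4\tau_i)<1/4$ sum to one. By (16) and (18), the simplex with these masses has exactly the prescribed nonzero spectrum. This completes the proof of Theorem 3.

## 6 Consequences

For pairs, dimension and effective rank can be constrained together.

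**Corollary 9 (Joint pair factor).** *Let $d\ge4$ and $1\le r\le d$, and put $s=(r-1)/(d-1)$. Then*

$$\sup_{D\subset\mathbb R^d,\ r(D)\le r}\frac{L_D^*(2)}{L_D^*}=\frac43+\frac{(d-3)\,s\,\big(4+(d-4)s\big)}{6r\,\big(3+(d-3)s\big)}.\tag{20}$$

*Proof.* Normalize the trace to $r$. Then $\lambda_1\ge1$, so the spectrum majorizes $(1,s,\dots,s)$. A symmetric concave function is Schur-concave, so $\Psi$ is largest at the latter spectrum. There,

$$e_j=\binom{d-1}{j-1}s^{j-1}\Big(1+\frac{(d-j)s}j\Big),$$

and (4) gives the upper bound. For $r>1$, use rational masses in (19) that approach the required value from above. For $r=1$, use the rare point. □

Setting $r=d$ recovers the second branch of (1). Letting $d\to\infty$ recovers $\Phi(r,2)$ by a different route.

The three-dimensional value is also stable under perturbations in any number of directions. By (4) and (17),

$$\mathcal E_2\le\frac{\lambda_1+\lambda_2+\lambda_3}3+\sum_{i\ge4}\lambda_i.$$

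The coefficient one on the tail cannot be reduced. Indeed, four widely separated eigenvalues attain (4), and for them $e_4/e_3=(\sum_i\lambda_i^{-1})^{-1}$ is asymptotic to $\lambda_4$.

Finally, take $t=1/(2n-1)$ in Theorem 2. The resulting design has $\operatorname{mse}(y)\le\operatorname{Var}_Py/(2n-1)$, the best guarantee possible even if all other variables are ignored. On every other variable, its error is at most

$$1+\frac{n-1}{(2n-1)^2}\le\frac{10}9$$

times that of independent sampling. Some loss is unavoidable, since $\beta=1$ forces $\alpha\ge1$.

## 7 Relation to Selection and Sampling Theory

The closest work is Dewasurendra (2026a). We use its Gram-matrix formulation, its star identity and its family of simplices. That paper fixes the masses and optimizes over the geometry, while we constrain the spectrum. The first step of Section 5.2 adapts the variance-preserving Carathéodory reduction of Hanneke et al. (2025a).

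Other work on $F(d,n)$ is surveyed by Borodow (2026), on whose account we rely here. Huang (2026) showed that $F(d,n)=F(1,n)$ for $d\le3$. For fixed $d$, one has $F(d,n)-1\sim\Lambda_d/n$ with $1-\Lambda_d=\Theta(d^{-1/3})$ (Dewasurendra, 2026b; Mishra, 2026; Qin, 2026). Theorem 1 does not determine further values of $F(d,n)$. It covers data of unrestricted dimension, for which these results leave only the factor $1+1/n$. Its asymptotic gain $1/(2r)$ also follows a different power law.

Maurey's method gives the excess $1/n$ by independent sampling (Pisier, 1981). Tinarrage (2026) found the sharp dimension-dependent constant under radius normalization. Zhang (2026) gives the sharp variance-normalized constant when arbitrary convex weights are allowed. Cohen-Addad et al. (2026) use low-rank structure in data selection, with weighted samples and additive guarantees. Ratios $e_{j+1}/e_j$ and their Schur-concavity are familiar from volume sampling for column selection (Guruswami and Sinop, 2012). In Theorem 3 the ratio comes instead from the singularity of $I-J/4$ in size four.

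The ingredients of our design are classical. The trimming step is the least trimmed squares criterion of Rousseeuw (1984), and the middle cells use proportional stratification (Neyman, 1934). Trade-offs between balancing known covariates and protecting unknown outcomes have been studied for treatment assignment by Efron (1971) and Harshaw et al. (2024). Theorem 2 gives an exact trade-off of this kind for equal-weight sampling with one covariate.

## 8 Discussion

Measured by effective rank, mean selection has one formula for all budgets. The rare point and the regular simplex no longer compete, because the worst datasets contain both. For pairs, the two branches of the dimension formula come from a single concave function of the covariance.

We have not determined the worst pair error for every prescribed spectrum. Inequality (4) always holds, but we prove equality only for the spectra realized in Section 5.3. For larger budgets, the next step is a version of Theorem 2 with several known variables. Our design uses the order of the real line, so that extension will need another construction.

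## References

Borodow, E. (2026). The value of labels in data selection for least squares. *arXiv:2611.28169*.

Cohen-Addad, V., Kunapuli, S., Mirrokni, V., Nikdan, M., Woodruff, D. P., and Zhou, S. (2026). Active learning with low-rank structure for data selection. *arXiv:2606.16045*.

Davis, C. (1957). All convex invariant functions of Hermitian matrices. *Archiv der Mathematik*, 8:276–278.

Dewasurendra, P. (2026a). Sharp pair selection for mean regression. Preprint.

Dewasurendra, P. (2026b). The dimension barrier in mean data selection. Preprint, cited in Borodow (2026).

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika*, 58:403–417.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *SODA*, pages 1207–1214.

Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025a). Data selection for ERMs. In *COLT*, PMLR 291:2634–2665.

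Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025b). Open problem: Data selection for regression tasks. In *COLT*, PMLR 291:6225–6229.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119.

Huang (2026). Exact data selection: Low dimensions and budget two. Preprint, cited in Borodow (2026).

Hutchinson, J. I. (1923). On a remarkable class of entire functions. *Transactions of the American Mathematical Society*, 25:325–332.

Marcus, M. and Lopes, L. (1957). Inequalities for symmetric functions and Hermitian matrices. *Canadian Journal of Mathematics*, 9:305–312.

Mishra (2026). Sharp low-rank mean selection and integer-cone approximation. Preprint, cited in Borodow (2026).

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97:558–625.

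Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Qin (2026). Data selection for regression tasks: Exact finite values and uniform budget asymptotics for Question 1 of the COLT 2025 open problem. Preprint, cited in Borodow (2026).

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880.

Tinarrage, R. (2026). Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. *arXiv:2606.25854*.

Zhang, G. (2026). Exact recovery thresholds for weighted data selection in vector-valued linear regression. *arXiv:2608.30254*.
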